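# Fisher information loss and the limits of double robustness for average partial effects in location models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klyne and Shah showed that an average partial effect can be estimated at the parametric rate under a product condition on regression errors, provided the predictor of interest follows a location or location–scale model whose error has a Lipschitz score. We determine how far the Lipschitz assumption can be relaxed in the location model.

The error density is known, has finite Fisher information, and is twice continuously differentiable where positive. We are given a smooth fit of the outcome regression and an arbitrary fit of the location, with root mean squared errors at most $\eta$ and $\delta$, and we retain Klyne and Shah's boundedness and smoothness conditions on the outcome regression. As $\eta\to0$, the minimax error that no sample size removes is asymptotic to $\eta\sqrt{\omega(\delta)}$, where $\omega(\delta)$ is the largest loss of Fisher information that an admissible location error can cause. Consequently, the product condition guarantees root-$n$ estimation if and only if the score is Lipschitz in mean square. For every density with a zero, even errors of order $o(n^{-1/4})$ are insufficient.

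For densities vanishing to order $k>3$ at their endpoints, with a Lipschitz score away from them, we find the minimax rate up to an additive $n^{-1/2}$. It has four regimes, only one of which is the product rate. We also give a positive, analytic, sub-Gaussian density for which the product rate fails by a polynomial factor.

## 1 Introduction

Let $Y$ be a response, $X$ a real predictor of interest and $Z$ a collection of further predictors. With $f(x,z):=\mathbb E(Y\mid X=x,Z=z)$, the average partial effect is
$$
\theta:=\mathbb E\,f'(X,Z),
$$
where the derivative is taken in $x$. Its efficient influence function involves $f$ and the score of the conditional density of $X$ given $Z$ (Newey and Stoker, 1993). The bias of the corresponding double machine learning estimator (Chernozhukov et al., 2018) is at most the product of the errors in these two functions.

Conditional scores are hard to estimate. Klyne and Shah (2023), henceforth KS, reduce the task to regression using location and location–scale models. In the location model
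$$
X=m(Z)+\varepsilon,\qquad \varepsilon\text{ independent of }Z, \tag{1}
$$
the conditional score is $\rho(x-m(z))$, where $\rho$ is the score of $\varepsilon$. Suppose that $f$ and $m$ are estimated with root mean squared errors $\eta$ and $\delta$, both tending to zero. If $\rho$ is known and Lipschitz, then under boundedness and smoothness conditions the results of KS give root-$n$ estimation whenever
$$
\eta\delta=o(n^{-1/2}). \tag{2}
$$

KS suggest that efficient estimation should not need a Lipschitz score. Their Appendix E.1 gives two kinds of density that violate the assumption but have a finite efficiency bound. The first is proportional to $\exp(-x^4)$, and the second vanishes like a power at the ends of its support. We ask for which error densities the product condition (2) remains sufficient, and what replaces it for the others.

We use the structure-agnostic framework of Balakrishnan et al. (2023), in which preliminary fits are given together with bounds on their errors. Jin and Syrgkanis (2025) prove that a product rate is optimal for many functionals, including weighted average derivatives. Their error bound is imposed on the debiasing weight itself, so it leaves open what an accurate estimate of $m$ is worth.

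The closest work on the role of the error distribution is Jin et al. (2025), which concerns the partially linear model. There the product rate is essentially optimal for Gaussian errors and can be beaten for independent non-Gaussian errors. Gu et al. (2026) and Hu and Simchi-Levi (2026) refine the theory for that model by separating approximation error from stochastic error. When $f$ is nonlinear in $x$, we find that the error distribution can make the product rate unattainable. This differs from the irregular identification studied by Khan and Tamer (2010), since the efficiency bound is finite in all our examples.

### 1.1 Contributions and organisation

In Section 2 we show that the cost of not knowing $m$ is a loss of Fisher information under convolution. This loss equals the minimax risk of conditional score estimation at every sample size. Its square root is the best possible coefficient of $\eta$ in the risk for $\theta$.

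In Section 3 we deduce a necessary and sufficient condition on the error density for (2) to guarantee root-$n$ estimation. The condition requires the density to be positive everywhere. If the location error is not uniformly bounded, it also requires tails at least as heavy as those of some Gaussian.

In Section 4 we compute rates, and find that the two examples of KS behave differently. Endpoints of order $k>3$ cost up to a polynomial factor, even when all errors are uniformly bounded. In one regime, polynomial improvements of the outcome fit leave the rate unchanged. For $\exp(-x^4)$, the product condition suffices if the location error is uniformly bounded, and a logarithmic factor is lost otherwise. We also show that polynomial loss can occur with full support.

Section 5 discusses the scope of the results. Proofs are in the appendix.

### 1.2 Notation

Throughout, $\varepsilon$ has an absolutely continuous density $p$ on $\mathbb R$ that is twice continuously differentiable on the open set $S:=\{p>0\}$. We put $\rho:=p'/p$ on $S$ and $\rho:=0$ elsewhere, and assume that
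$$
I(\varepsilon):=\mathbb E\rho^2(\varepsilon)<\infty.
$$
Then $p'$ is integrable, so $p$ is bounded and vanishes at infinity. Translating $p$ changes none of our results, so we do not centre our examples.

We write $\|V\|_2:=(\mathbb EV^2)^{1/2}$. Primes denote derivatives in the first argument. Positive constants $c,C$ may change from line to line. They never depend on $n$, $\eta$ or $\delta$, and neither do the constants implicit in $\asymp$.

## 2 Minimax risk and Fisher information

### 2.1 The estimation problem

We take $Z$ to be uniform on $[0,1]$; the upper bounds make no use of this. Fix measurable functions $\hat m$ and $\hat f$, thought of as fits from auxiliary data. We assume that $\hat f(\cdot,z)$ is twice continuously differentiable, with $|\hat f'|\le1$ and $|\hat f''|\le1$. Write
$$
\Delta:=f-\hat f,\qquad U:=m(Z)-\hat m(Z),\qquad \hat\varepsilon:=X-\hat m(Z)=\varepsilon+U.
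$$

For $\eta,\delta\in(0,1]$ and $M\in(0,\infty]$, let $\mathcal P(\eta,\delta)$ be the set of laws of $(Y,X,Z)$ that satisfy (1) and the following conditions.

1. $\|\Delta(X,Z)\|_2\le\eta$ and $\|U\|_2\le\delta$.
2. $\sup_{x,z}|\Delta(x,z)|\le1$ and $|U|\le M$.
3. $\Delta(\cdot,z)$ is twice continuously differentiable, and $\mathbb E\sup_x\Delta''(x,Z)^2\le1$.
4. $\operatorname{Var}(Y\mid X,Z)\le2$.

For finite $M$, conditions 2 and 3 are the boundedness and smoothness assumptions in Theorems 3 and 8 of KS, with particular constants. Taking $M=\infty$ removes the uniform bound on the location error.

Define
$$
\mathcal R_n(\eta,\delta):=\inf_{\hat\theta}\sup_{P\in\mathcal P(\eta,\delta)}\{\mathbb E_P(\hat\theta-\theta_P)^2\}^{1/2},
\qquad
\mathcal R_\infty(\eta,\delta):=\inf_n\mathcal R_n(\eta,\delta).
$$
The estimator uses $n$ i.i.d. observations and may depend on $p,\hat f,\hat m,\eta,\delta$ and $M$.

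All our upper bounds use estimators of the form
$$
\hat\theta_w:=\frac1n\sum_{i=1}^n\Big[\hat f'(X_i,Z_i)-w(\hat\varepsilon_i)\{Y_i-\hat f(X_i,Z_i)\}\Big]
$$
for a weight function $w$. Conditions 2 and 3 make $\sup_x|\Delta'(x,Z)|$ integrable. Integration by parts then gives $\mathbb E\Delta'(X,Z)=-\mathbb E\{\rho(\varepsilon)\Delta(X,Z)\}$, and hence
$$
\mathbb E\hat\theta_w-\theta=\mathbb E\big[\Delta(X,Z)\{\rho(\varepsilon)-w(\hat\varepsilon)\}\big],
\qquad
\operatorname{sd}(\hat\theta_w)\le\frac{1+\sqrt3\,\|w(\hat\varepsilon)\|_2}{\sqrt n}. \tag{3}
$$

### 2.2 The cost of an unknown location

We start from the projection identity for scores of sums, due to Stam (1959) and Blachman (1965). Let $\rho_{\hat\varepsilon}$ be the score of $\hat\varepsilon$.

**Proposition 1.** *We have $\rho_{\hat\varepsilon}(\hat\varepsilon)=\mathbb E\{\rho(\varepsilon)\mid\hat\varepsilon\}$. Consequently, for every measurable $w$,*
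$$
\|\rho(\varepsilon)-w(\hat\varepsilon)\|_2^2
=I(\varepsilon)-I(\varepsilon+U)+\|\rho_{\hat\varepsilon}(\hat\varepsilon)-w(\hat\varepsilon)\|_2^2. \tag{4}
$$

Call a random variable $U$ *admissible* if it is independent of $\varepsilon$, with $\|U\|_2\le\delta$ and $|U|\le M$. The largest loss of information is
$$
\omega(\delta):=\sup\{I(\varepsilon)-I(\varepsilon+U):U\text{ admissible}\}.
$$
For example, if $\varepsilon$ is standard Gaussian and $M=\infty$, then $\omega(\delta)=\delta^2/(1+\delta^2)$. This follows from the Cramér–Rao inequality, with equality for Gaussian $U$.

**Theorem 2.** *Let $p$ be as in Section 1.2, and let $M\in(0,\infty]$.*

*(a) For every $n$,*
$$
\inf_{\hat\rho}\sup_{P\in\mathcal P(\eta,\delta)}\mathbb E_P\{\rho(X-m(Z))-\hat\rho(X,Z)\}^2=\omega(\delta).
$$
*Here $\hat\rho$ is any estimator built from $n$ observations, and $(X,Z)$ is an independent test point.*

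*(b) For every $n$,*
$$
\mathcal R_n(\eta,\delta)\le\eta\sqrt{\omega(\delta)}+\frac{1+4\sqrt{I(\varepsilon)}}{\sqrt n}.
$$

*(c) For every fixed $\delta$,*
$$
\lim_{\eta\to0}\frac{\mathcal R_\infty(\eta,\delta)}{\eta}=\sqrt{\omega(\delta)}.
$$

The link between minimax weights and least Fisher information parallels Huber (1964). Bickel and Collins (1983) study the minimisation of Fisher information over mixtures.

The theorem supports the choice made by KS to estimate the score of the fitted residuals. Suppose that this univariate estimate is computed on auxiliary data and has mean squared error $A_{\hat\varepsilon}$. By (3) and (4), the resulting bias is at most $\eta\{\omega(\delta)+A_{\hat\varepsilon}\}^{1/2}$. Thus the coefficient of $\eta$ is optimal whenever $A_{\hat\varepsilon}$ is negligible compared with $\omega(\delta)$.

## 3 When the product condition suffices

Define the mean-square Lipschitz constant of the score by
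$$
\kappa_M:=\sup_{a\in\mathbb R:\;0<|a|\le M}\frac{\|\rho(\varepsilon+a)-\rho(\varepsilon)\|_2}{|a|}.
$$

**Theorem 3.** *Let $p$ be as in Section 1.2, and let $M\in(0,\infty]$. Then $\omega(\delta)\le\kappa_M^2\delta^2$, and $\omega(\delta)/\delta^2\to\kappa_M^2$ as $\delta\to0$, whether or not $\kappa_M$ is finite. The following are equivalent.*

*(i) $\kappa_M<\infty$.*

*(ii) There is a constant $C$ such that $\mathcal R_n(\eta,\delta)\le C(\eta\delta+n^{-1/2})$ for all $n,\eta,\delta$.*

*(iii) $\mathcal R_n(\eta_n,\delta_n)=O(n^{-1/2})$ whenever $\eta_n,\delta_n\to0$ and $\eta_n\delta_n=o(n^{-1/2})$.*

In the notation of KS, (4) and Theorem 3 give
$$
A_\rho\le\kappa_M^2A_m+A_{\hat\varepsilon}.
$$
The constant $\kappa_M^2$ cannot be reduced, and no bound of this form holds if it is infinite. This is the sharp form of their Theorem 8. If $\rho$ is Lipschitz, then $\kappa_\infty$ is at most its Lipschitz constant, so their uniform bound on the location error can be dropped.

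A Taylor expansion would suggest the condition $\mathbb E\rho'(\varepsilon)^2<\infty$ in place of (i). That expansion accounts only for small shifts. A bound on $\|U\|_2$ also permits a shift of size $a$ for a fraction $\delta^2/a^2$ of the population. Such rare shifts lead to the following restrictions.

**Proposition 4.** *Let $p$ be as in Section 1.2.*

*(a) If $p$ has a zero, then for every $M\in(0,\infty]$ we have $\kappa_M=\infty$ and*
$$
\mathcal R_\infty(\delta,\delta)/\delta^2\to\infty\qquad\text{as }\delta\to0.
$$
*In particular, there is a sequence $\delta_n=o(n^{-1/4})$ for which $\sqrt n\,\mathcal R_n(\delta_n,\delta_n)\to\infty$.*

*(b) If $\kappa_\infty<\infty$, then*
$$
\liminf_{|x|\to\infty}\frac{\log p(x)}{x^2}\ge-\frac{\kappa_\infty}{2}.
$$

Equality holds in (b) for Gaussian densities. Part (a) applies however smoothly the density approaches zero. It covers log-normal errors, for instance.

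## 4 Rates without a Lipschitz score

### 4.1 Densities with endpoints

We say that $p$ has *endpoints of order $k$* if the following hold.

- The set $S$ is an interval other than $\mathbb R$.
- Near each finite endpoint $e$, we have $p(x)=|x-e|^k\tilde p_e(x)$ on $S$, where $\tilde p_e$ is positive and twice continuously differentiable in a neighbourhood of $e$.
- The derivative $\rho'$ is bounded on $S$ outside any neighbourhood of the finite endpoints.

Examples are the $\mathrm{Gamma}(k+1)$ and $\mathrm{Beta}(k+1,k+1)$ densities. For densities of this type, $\mathbb E\rho'(\varepsilon)^2$ is finite exactly when $k>3$.

**Theorem 5.** *Suppose that $p$ has endpoints of order $k>3$, and fix $M\in(0,\infty]$. Define*
$$
r_k(\eta,\delta):=
\begin{cases}
\eta\,\delta^{1-1/k}, & \eta\le\delta^{1+5/k},\\[3pt]
(\eta\delta)^{(2k+4)/(2k+5)}, & \delta^{1+5/k}<\eta\le\delta^{1+1/(k+2)},\\[3pt]
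\delta^2\big\{1+\log\big(\eta/\delta^{1+1/(k+2)}\big)\big\}, & \delta^{1+1/(k+2)}<\eta\le\delta\log(1/\delta),\\[3pt]
\eta\delta, & \eta>\delta\log(1/\delta).
\end{cases}
$$
*There exist $c,C,\delta_0>0$, depending only on $p$ and $M$, such that for all $n\ge1$, $\eta\le1$ and $\delta\le\delta_0$,*
$$
c\,r_k(\eta,\delta)\le\mathcal R_n(\eta,\delta)\le C\{r_k(\eta,\delta)+n^{-1/2}\}.
$$

To see where the loss comes from, place an endpoint at zero. A fraction $\delta^2$ of the units may have a location error of order one. Their residuals can fall just above zero, where the weight $\rho(x)\approx k/x$ is very large. Trimming the weight limits their influence, but introduces bias for the other units.

Our estimator trims at a distance $h$ from the endpoint and then restores two moments. This makes the trimming bias $O(h^{k+2})$. Trimming has long been used for average derivatives (Härdle and Stoker, 1989), and Ma and Wang (2020) use smoothness to correct trimming bias in inverse probability weighting. The lower bound shows that here no estimator improves on this scheme, up to constants and the term $n^{-1/2}$.

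In the third regime, the outcome fit has little influence on the risk. If $\eta=\delta^{1+s}$, then $r_k\asymp\delta^2\log(1/\delta)$ for each fixed $s\in[0,1/(k+2))$.

**Corollary 6.** *In the setting of Theorem 5, the following hold.*

*(a) If $\delta_n\to0$, then $\mathcal R_n(\delta_n,\delta_n)=O(n^{-1/2})$ if and only if $\delta_n=O\{n^{-1/4}(\log n)^{-1/2}\}$.*

*(b) Let $\eta_n=n^{-a}$ and $\delta_n=n^{-b}$, where $a,b>0$. Then $\mathcal R_n(\eta_n,\delta_n)=O(n^{-1/2})$ if and only if*
$$
a+b\ge
\begin{cases}
\dfrac12, & b>\dfrac14,\\[8pt]
\dfrac12+\min\Big\{\dfrac bk,\dfrac1{4k+8}\Big\}, & b\le\dfrac14.
\end{cases}
$$

### 4.2 A density with full support

KS assume full support, which excludes the preceding examples. However, sufficiently deep troughs in a positive density have almost the same effect as endpoints.

**Theorem 7.** *Let*
$$
p(x)\propto e^{-x^2}\sin^4x+e^{-x^4}.
$$
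*This density is positive, symmetric, analytic and sub-Gaussian. Its first two derivatives are bounded, and $\mathbb E\rho(\varepsilon)^4+\mathbb E\rho'(\varepsilon)^2<\infty$. For each fixed $M\in(0,\infty]$ there exist $C,\delta_0>0$ such that*
$$
\mathcal R_n(\eta,\delta)\ge(\eta\delta)^{12/13}\exp\{-C\sqrt{\log(1/\delta)}\}
$$
*for all $n$, whenever $\delta\le\delta_0$ and $\delta^{9/4}\le\eta\le\delta^{7/6}$.*

For example, take $\hat f=0$, $\hat m=0$, $M=1$, $\eta=n^{-0.28}$ and $\delta=n^{-0.24}$. The assumptions of Theorems 3 and 8 of KS then hold apart from the Lipschitz bound. Condition (2) also holds, since $\eta\delta=n^{-0.52}$. Nevertheless, every estimator has worst-case error at least $n^{-0.48-o(1)}$.

### 4.3 Light tails

For exponential power densities, the answer depends on the uniform bound $M$.

**Theorem 8.** *Let $p(x)\propto\exp(-|x|^\beta)$ with $\beta>2$, and let $M\in[1,\infty]$. Then $\kappa_M$ is finite if and only if $M$ is finite. For $\delta\le1/e$, put*
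$$
L:=\min\big[M,\{\log(1/\delta)\}^{1/\beta}\big].
$$
*For all $n$ and all $\eta\le\delta/L$,*
$$
c\,\eta\delta L^{\beta-2}\le\mathcal R_n(\eta,\delta)\le C(\eta\delta L^{\beta-2}+n^{-1/2}),
$$
*where $c$ and $C$ depend only on $\beta$.*

For $\exp(-x^4)$ with uniformly bounded location errors, (2) therefore suffices for root-$n$ estimation, in line with the suggestion of KS. Without that bound, the product rate is inflated by $\sqrt{\log(1/\delta)}$ in the stated range.

## 5 Discussion

In the location model, the Lipschitz assumption of KS can be weakened to $\kappa_M<\infty$, and no further if the product condition is to be retained. A finite efficiency bound, smoothness and full support do not together replace it.

Our lower bounds hold with a known error density and a smooth outcome fit. They therefore persist in larger models, where the density or a scale function is unknown. The matching upper bounds are more restricted. They use knowledge of $p$, they are tuned using the error bounds, and they assume that $\hat f$ is already smooth. We have not determined whether the rate in Theorem 5 can be attained adaptively, or starting from a non-differentiable fit. For endpoints of order $1<k\le3$, Proposition 4 shows that the product condition fails, but we do not give the full rate.

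## Appendix A: Proofs for Section 2

All our lower bounds for $\theta$ rest on Lemmas 9 and 10, given in Section A.3.

### A.1 Proof of Proposition 1

The density of $\hat\varepsilon$ is $q(r)=\mathbb Ep(r-U)$. By Fubini's theorem it is absolutely continuous, with $q'(r)=\mathbb Ep'(r-U)$ almost everywhere. Since $p'=\rho p$ almost everywhere, Bayes' formula gives
$$
q'(r)/q(r)=\mathbb E\{\rho(\varepsilon)\mid\hat\varepsilon=r\}.
$$
Equation (4) is then Pythagoras' theorem. In particular,
$$
I(\varepsilon)-I(\varepsilon+U)=\mathbb E\operatorname{Var}\{\rho(\varepsilon)\mid\hat\varepsilon\}. \tag{5}
$$
∎

### A.2 Proof of Theorem 2

*Upper bounds.* Let $\Pi$ be the set of laws of admissible variables. It is convex and weakly compact. For $\mu\in\Pi$ and bounded continuous $w$, put
$$
F(w,\mu):=\int\|\rho(\varepsilon)-w(\varepsilon+a)\|_2^2\,d\mu(a).
$$
The integrand is bounded and continuous in $a$, so $F$ is affine and weakly continuous in $\mu$. It is also convex in $w$ and continuous in the supremum norm.

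Sion's (1958) theorem allows the infimum and supremum of a separately continuous convex–concave function to be exchanged when one of the two convex domains is compact. Bounded continuous functions are dense in $L^2$ of the law of $\hat\varepsilon$, so (4) yields
$$
\inf_w\sup_{\mu\in\Pi}F(w,\mu)=\sup_{\mu\in\Pi}\inf_wF(w,\mu)=\omega(\delta).
$$
Given $s>0$, choose $w$ with $\sup_\mu F(w,\mu)\le\omega(\delta)+s$. The score estimator $w(x-\hat m(z))$ has risk at most $\omega(\delta)+s$. By (3), the absolute bias of $\hat\theta_w$ is at most $\eta\sqrt{\omega(\delta)+s}$. Also,
$$
\|w(\hat\varepsilon)\|_2\le\sqrt{I(\varepsilon)}+\sqrt{\omega(\delta)+s},\qquad \omega(\delta)\le I(\varepsilon).
$$
Letting $s\to0$ proves (b) and the upper bound in (a).

*Lower bound in (a).* Fix an admissible $U$, and use the prior in the proof of Lemma 9 with $g=0$. With probability at least $1-n/N$, the test value $Z$ falls in a cell containing no training point. On this event, the test pair $(\varepsilon,U)$ has its prescribed law, independently of $Z$ and the training data. The average risk of any estimator is therefore at least $1-n/N$ times (5). Let $N\to\infty$ and take the supremum over $U$.

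*Proof of (c).* By (b), only the lower bound remains. Fix an admissible $U$ with law $\mu$. Let $H$ be the Hilbert space of square-integrable functions $G(\hat\varepsilon,U)$ with $\mathbb E(G\mid\hat\varepsilon)=0$. The squared norm of the projection of $\rho(\varepsilon)$ onto $H$ equals (5). We construct a dense subspace of $H$ whose members are smooth in the first argument.

For a bounded half-open interval $A$ with rational endpoints and $\mu(A)>0$, define
$$
O_A:=\{r:r-\bar A\subset S\},\qquad q_A(r):=\int_Ap(r-u)\,d\mu(u).
$$
The set $O_A$ is open, and $q_A$ is positive and twice continuously differentiable on it. Let $\mathcal G$ be the linear span of the functions
$$
g(r,u)=b(r)\left\{\frac{\mathbf 1_A(u)}{q_A(r)}-\frac{\mathbf 1_B(u)}{q_B(r)}\right\},
\qquad b\in C_c^\infty(O_A\cap O_B),
$$
where $A$ and $B$ range over such intervals. Each $g\in\mathcal G$ belongs to $H$, and both $g$ and $g''$ are bounded.

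Suppose that $G\in H$ is orthogonal to $\mathcal G$. Then for almost every $r$, the average
$$
q_A(r)^{-1}\int_AG(r,u)p(r-u)\,d\mu(u)
$$
takes the same value for all $A$ with $r\in O_A$. Up to a $\mu$-null set, every open subset of $r-S$ is a countable disjoint union of such intervals. Hence $G(r,\cdot)$ is constant $\mu$-almost everywhere on $r-S$. Since $G\in H$, it follows that $G=0$. Thus $\mathcal G$ is dense in $H$.

Now take any $g\in\mathcal G$ with $\|g(\hat\varepsilon,U)\|_2\le1$. For all sufficiently small $\eta$, the function $\eta g$ satisfies the conditions of Lemma 9. Therefore
$$
\liminf_{\eta\to0}\mathcal R_\infty(\eta,\delta)/\eta\ge|\mathbb E\{\rho(\varepsilon)g(\hat\varepsilon,U)\}|.
$$
Taking the supremum over $g$, and then over $U$, gives $\sqrt{\omega(\delta)}$. ∎

### A.3 Auxiliary lemmas

The next proof randomises the nuisance functions over a fine partition. This device is standard; see Robins et al. (2009) and Balakrishnan et al. (2023).

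**Lemma 9.** *Let $U$ be admissible. Let $g(r,u)$ be measurable and twice continuously differentiable in $r$, with $\mathbb E\{g(\hat\varepsilon,U)\mid\hat\varepsilon\}=0$. Suppose that*
$$
\sup|g|\le1,\qquad \mathbb E\sup_rg''(r,U)^2\le1,\qquad \mathbb Eg(\hat\varepsilon,U)^2\le\eta^2. \tag{6}
$$
*Then $\mathcal R_\infty(\eta,\delta)\ge|\Theta|$, where $\Theta:=\mathbb E\{\rho(\varepsilon)g(\hat\varepsilon,U)\}$.*

*Proof.* Let $Q$ be the quantile function of $U$, and let $K(r,\cdot)$ be the conditional law of $U$ given $\hat\varepsilon=r$. Divide $[0,1]$ into $N$ equal cells. For $\lambda\in[0,1]^N$ and $z$ in cell $j$, define
$$
U_\lambda(z):=Q\big((Nz+\lambda_j)\bmod1\big).
$$
For each fixed $\lambda$, the variable $U_\lambda(Z)$ has the law of $U$.

For $\tau\in\{-1,1\}$, define a law $P_{\lambda,\tau}$ by taking $m=\hat m+U_\lambda$ and
$$
Y=\hat f(X,Z)+\tau\{g(\hat\varepsilon,U_\lambda(Z))-g(\hat\varepsilon,U^*)\}+\xi.
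$$
Here $U^*$ is drawn from $K(\hat\varepsilon,\cdot)$ given $(X,Z)$, and $\xi$ is an independent random sign. The term $g(\hat\varepsilon,U^*)$ has conditional mean zero and is bounded by one. Hence
$$
\Delta(x,z)=\tau g(x-\hat m(z),U_\lambda(z)),\qquad \operatorname{Var}(Y\mid X,Z)\le2.
$$
By (6), $P_{\lambda,\tau}\in\mathcal P(\eta,\delta)$. Its average partial effect is $T(\lambda)-\tau\Theta$, where $T(\lambda):=\mathbb E_{P_{\lambda,\tau}}\hat f'(X,Z)$ does not depend on $\tau$.

Give $\lambda$ and $\tau$ independent uniform priors. Then $T(\lambda)$ is an average of $N$ independent variables bounded by one. Writing $\bar T$ for its mean, we have $\|T(\lambda)-\bar T\|_2\le N^{-1/2}$.

Let $D$ be the event that $Z_1,\ldots,Z_n$ lie in distinct cells, so that $\mathbb P(D)\ge1-n^2/N$. Condition on any such values of the $Z_i$. The pairs $(\varepsilon_i,U_\lambda(Z_i))$ are then independent copies of $(\varepsilon,U)$. Given also the residuals, $U_\lambda(Z_i)$ and $U_i^*$ are independent with common law $K(\hat\varepsilon_i,\cdot)$. The differences multiplying $\tau$ in the responses are therefore independent and symmetric.

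It follows that, on $D$, the data are independent of $\tau$. For any estimator, with norms taken over both the prior and the data,
$$
\|\hat\theta-\theta\|_2
\ge\|\hat\theta-\bar T+\tau\Theta\|_2-N^{-1/2}
\ge|\Theta|\,\mathbb P(D)^{1/2}-N^{-1/2}.
$$
Let $N\to\infty$ with $n$ fixed. ∎

**Lemma 10.** *Let $0<|a|\le M$ and $0<\alpha\le\min(1/2,\delta^2/a^2)$. Let $b$ be twice continuously differentiable, with compact support in $S\cap(S+a)$. Put*
$$
g_0(r):=\frac{b(r)}{(1-\alpha)p(r)},\qquad g_1(r):=-\frac{b(r)}{\alpha p(r-a)},
$$
*extended by zero off the support of $b$. Suppose that*
$$
|g_0|,|g_1|\le1,\qquad
\sup|g_0''|^2+\alpha\sup|g_1''|^2\le1,\qquad
\int b(r)^2\left\{\frac2{p(r)}+\frac1{\alpha p(r-a)}\right\}dr\le\eta^2. \tag{7}
$$
*Then*
$$
\mathcal R_\infty(\eta,\delta)\ge\left|\int b(r)\{\rho(r)-\rho(r-a)\}\,dr\right|.
$$

*Proof.* Let $U=a$ with probability $\alpha$, and $U=0$ otherwise. Set $g(\cdot,0)=g_0$ and $g(\cdot,a)=g_1$. The conditional mean of $g$ given $\hat\varepsilon$ vanishes, because
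$$
(1-\alpha)p(r)g_0(r)+\alpha p(r-a)g_1(r)=0.
$$
Since (7) implies (6), Lemma 9 applies. ∎

## Appendix B: Proofs for Section 3

### B.1 Proof of Theorem 3

Taking $w=\rho$ in (4) and conditioning on $U$ gives $\omega(\delta)\le\kappa_M^2\delta^2$.

For the converse, fix $a$ with $0<|a|\le M$, and write $p_a:=p(\cdot-a)$ and $\rho_a:=\rho(\cdot-a)$. For $\delta<|a|$, let $U=a$ with probability $\alpha=\delta^2/a^2$, and $U=0$ otherwise. By (5),
$$
\omega(\delta)\ge\int_S\frac{\alpha(1-\alpha)pp_a}{(1-\alpha)p+\alpha p_a}(\rho-\rho_a)^2.
$$
Fatou's lemma gives
$$
\liminf_{\delta\to0}\frac{\omega(\delta)}{\delta^2}\ge\frac1{a^2}\int_Sp_a(\rho-\rho_a)^2.
$$
If $S=\mathbb R$, the supremum of the right-hand side over $a$ is $\kappa_M^2$. If $S\ne\mathbb R$, the right-hand side is infinite for some $a$, by Lemma 11 below and the Cauchy–Schwarz inequality. In that case $\kappa_M=\infty$ as well. This proves the limit.

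Statement (i) implies (ii) by Theorem 2(b), and (ii) implies (iii).

Finally, suppose that $\kappa_M=\infty$. By the limit just proved and Theorem 2(c), we can choose $\delta^{(j)}\to0$ and then $\eta^{(j)}\to0$ such that
$$
\mathcal R_\infty(\eta^{(j)},\delta^{(j)})\ge j^2\eta^{(j)}\delta^{(j)}.
$$
Taking each $\eta^{(j)}$ small enough ensures that $n_j:=\lfloor(j\eta^{(j)}\delta^{(j)})^{-2}\rfloor$ is positive and strictly increasing. Use these error bounds when $n=n_j$, and put $\eta_n=\delta_n=n^{-1/2}$ for other $n$. Then $\eta_n\delta_n=o(n^{-1/2})$, while $\sqrt{n_j}\,\mathcal R_{n_j}\to\infty$. Thus (iii) fails. ∎

### B.2 Proof of Proposition 4

(a) The preceding proof showed that $\kappa_M=\infty$. Take $a$ and $J$ from Lemma 11, and fix $\varphi\in C_c^\infty(J)$ with $|\varphi|\le1/2$. We apply Lemma 10 with
$$
\alpha=\delta^2,\qquad b=\delta^2\varphi p_a.
$$
Then $g_1=-\varphi$. As $\delta\to0$ with $\varphi$ fixed, $g_0$ and $g_0''$ are uniformly $O(\delta^2)$, and the integral in (7) is at most $\delta^2/4+O(\delta^4)$. So (7) holds with $\eta=\delta$ for small $\delta$, and
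$$
\liminf_{\delta\to0}\frac{\mathcal R_\infty(\delta,\delta)}{\delta^2}\ge\left|\int_J\varphi\,p_a(\rho-\rho_a)\right|.
$$
By Lemma 11, the supremum over $\varphi$ is infinite.

For the final claim, let $K_n:=\inf_{\delta\le n^{-1/4}}\mathcal R_\infty(\delta,\delta)/\delta^2$, so that $K_n\to\infty$. For large $n$, take $\delta_n=(nK_n)^{-1/4}$. Then $\sqrt n\,\mathcal R_n(\delta_n,\delta_n)\ge K_n^{1/2}$.

(b) By (a), $p$ is positive. For all $a$,
$$
\mathbb E|\rho(\varepsilon+a)|\le\sqrt{I(\varepsilon)}+\kappa_\infty|a|.
$$
Integrating over $a$ between $0$ and $x$ gives
$$
\mathbb E|\log p(\varepsilon+x)-\log p(\varepsilon)|\le\sqrt{I(\varepsilon)}\,|x|+\kappa_\infty x^2/2.
$$
Let $G$ be a compact interval containing zero. For $y\in G$,
$$
|\log p(x+y)-\log p(x)|\le\int_G|\rho(x+v)|\,dv
\le\frac{\sqrt{I(\varepsilon)}+\kappa_\infty|x|}{\min_Gp}.
$$
Combining these bounds on the event $\{\varepsilon\in G\}$, we obtain
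$$
\mathbb P(\varepsilon\in G)\,|\log p(x)|\le\kappa_\infty x^2/2+O(|x|)
\qquad\text{as }|x|\to\infty.
$$
Divide by $x^2$, let $|x|\to\infty$, and then let $G$ increase to $\mathbb R$. ∎

### B.3 An auxiliary lemma

**Lemma 11.** *If $S\ne\mathbb R$, there exist $a$ with $0<|a|\le\min(M,1)$ and an open interval $J\subset S\cap(S+a)$ such that $\int_Jp_a|\rho-\rho_a|=\infty$.*

*Proof.* After a translation and possibly a reflection, we have $p(0)=0$ and $(0,2d]\subset S$ for some $0<d\le\min(M,1)$. Take $a=-d$ and $J=(0,d)$. On $J$, the function $p_a$ is bounded away from zero and $\rho_a$ is bounded. On the other hand,
$$
\int_x^d\rho=\log p(d)-\log p(x)\to\infty\qquad\text{as }x\downarrow0.
$$
∎

## Appendix C: Proofs for Section 4

Fix a smooth non-decreasing function $\chi$ that equals zero on $(-\infty,1]$ and one on $[2,\infty)$. Fix also a smooth probability density $\zeta$ supported in $[1,2]$.

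### C.1 Proof of Theorem 5

The upper and lower bounds use the same two scales $h\le t$. We choose them according to the four regimes in the definition of $r_k$, and put $B_0:=\eta\delta t^{-1/2}$.

| Regime | $h$ | $t$ | $B_0$ |
|---|---|---|---|
| 1 | $\delta^{2/k}$ | $h$ | $\eta\delta^{1-1/k}$ |
| 2 | $(\eta\delta)^{2/(2k+5)}$ | $h$ | $(\eta\delta)^{(2k+4)/(2k+5)}$ |
| 3 and 4 | $\delta^{2/(k+2)}$ | $\eta^2/\delta^2$ | $\delta^2$ |

Direct substitution shows that, in every regime,
$$
\delta^{2/k}\le h\le\delta^{2/(k+2)},\qquad
B_0=\min\{h^{k+2},\eta h^{(k-1)/2}\}\le\delta^2. \tag{8}
$$
Moreover,
$$
r_k(\eta,\delta)\asymp\eta\delta+B_0\{1+\log(t/h)\}. \tag{9}
$$
For (9), note that $\eta\delta\le B_0$ when $\eta\le\delta$, and that $\log(t/h)\asymp\log(1/\delta)$ when $\eta\ge\delta$.

*Construction of the weight.* Let $d(x)$ be the distance from $x$ to $\mathbb R\setminus S$. Fix $d_0>0$ so small that the endpoint representations hold on disjoint neighbourhoods of radius $3d_0$. The function
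$$
v(x):=\rho(x)\chi(d(x)/d_0)
$$
is Lipschitz on $\mathbb R$.

We add to $v$ one function for each finite endpoint. By translation and reflection, it suffices to describe and bound the contribution of an endpoint at zero, with $S\subset(0,\infty)$. Take $\delta_0$ small enough that $2h\le d_0$, and set
$$
u_h(x):=\{\chi(x/h)-\chi(x/d_0)\}\rho(x)+h^{-1}(c_0+c_1x/h)\zeta(x/h).
$$
Let $w$ be the sum of $v$ and these endpoint functions. On $S$, it differs from $\rho$ only within distance $2h$ of an endpoint.

Choose $c_0,c_1$ so that
$$
\int_0^{2h}x^j\{\rho(x)-w(x)\}p(x)\,dx=0,\qquad j=0,1. \tag{10}
$$
With $x=hy$, these equations become
$$
\int_1^2y^j(c_0+c_1y)\zeta(y)\,h^{-k}p(hy)\,dy
=\int_0^2y^j\{1-\chi(y)\}\,h^{1-k}p'(hy)\,dy.
$$
The coefficient matrix is positive definite uniformly in $h$, and the right-hand sides are bounded. So $c_0$ and $c_1$ are bounded. Thus $u_h$ is supported in $[h,2d_0]$, with
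$$
|u_h(x)|\le C/x,\qquad |u_h'(x)|\le C/x^2. \tag{11}
$$

*Upper bound.* Split the factor in (3) as
$$
\rho(\varepsilon)-w(\hat\varepsilon)=\{\rho(\varepsilon)-w(\varepsilon)\}+\{w(\varepsilon)-w(\varepsilon+U)\}.
$$

For the first term, $|\rho-w|\le C/x$ on $(0,2h]$, so $\|\rho(\varepsilon)-w(\varepsilon)\|_2\le Ch^{(k-1)/2}$. The Cauchy–Schwarz inequality bounds its contribution to the bias by $C\eta h^{(k-1)/2}$.

Alternatively, condition on $Z$ and expand $x\mapsto\Delta(m(Z)+x,Z)$ about the endpoint. The constant and linear terms integrate to zero by (10). The contribution is therefore also at most
$$
C\,\mathbb E\sup_x|\Delta''(x,Z)|\int_0^{2h}x^{k+1}\,dx\le Ch^{k+2}.
$$
By (8), the first term contributes at most $CB_0$.

In the second term, $v$ contributes at most $C\eta\delta$, because it is Lipschitz. For the endpoint function, write for $x>0$
$$
u_h(x)-u_h(x+a)=F_a(x)+N_a(x),\qquad
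N_a(x):=-u_h(x+a)\mathbf 1\{x\le2|a|\}.
$$
We have $|F_a(x)|\le C|a|/x^2$. For $x>2|a|$, this follows from (11) and the mean value theorem. For $x\le2|a|$, it follows from $F_a(x)=u_h(x)$ and (11). Since $k>3$, we have $\mathbb E\varepsilon^{-4}<\infty$, and hence $\|F_U(\varepsilon)\|_2\le C\delta$.

Next, $p(x)\le Cx^2$ for all $x>0$, so $p\le Ca^2$ on $(0,2|a|]$. Thus, for any $s\ge h$,
$$
\begin{aligned}
\mathbb E\big[|N_a(\varepsilon)|\,\mathbf 1\{\varepsilon+a\le s\}\big]
&\le Ca^2\int_h^s\frac{dy}y=Ca^2\log(s/h),\\
\mathbb E\big[N_a(\varepsilon)^2\,\mathbf 1\{\varepsilon+a>s\}\big]
&\le Ca^2\int_s^\infty\frac{dy}{y^2}=Ca^2/s.
\end{aligned} \tag{12}
$$
Take $s=t$ and average over $U$. Using $|\Delta|\le1$ for the first part and Cauchy–Schwarz for the second, we get
$$
|\mathbb E\{\Delta(X,Z)N_U(\varepsilon)\}|\le C\delta^2\log(t/h)+C\eta\delta t^{-1/2}.
$$
In each regime, either $t=h$ or $B_0=\delta^2$. By (9), the total bias is therefore at most $Cr_k(\eta,\delta)$.

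For the variance, take $s=h$ in (12). Together with the other $L^2$ bounds above, this gives
$$
\|w(\hat\varepsilon)\|_2\le C(1+\delta h^{-1/2})\le C,
$$
where the last step uses (8). The upper bound now follows from (3).

*Lower bound.* Keep the endpoint at zero. Fix $0<a_0\le\min(M,1)$ with $(0,2a_0]\subset S$. Since $\rho(x)=k/x+O(1)$ near zero, there is $d_1\in(0,a_0]$ such that, for $0<x\le d_1$ and $j=0,1,2$,
$$
\rho(x)-\rho(x+a_0)\ge\frac1x,\qquad
|(1/p)^{(j)}(x)|\le Cx^{-k-j},\qquad
|(1/p)^{(j)}(x+a_0)|\le C. \tag{13}
$$

Put $t_1:=\min(t,d_1/8)$, which is at least $h$ if $\delta_0$ is small. We apply Lemma 10 with $a=-a_0$, $\alpha=\delta^2$ and
$$
b(x):=B\,\chi(x/h)\{1-\chi(x/(4t_1))\}.
$$
This function is non-negative, is supported in $[h,8t_1]$, and equals $B$ on $[2h,4t_1]$. It also satisfies $|b^{(j)}(x)|\le CBx^{-j}$ for $j\le2$. By (13),
$$
\sup|g_0^{(j)}|\le CBh^{-k-j},\qquad \sup|g_1^{(j)}|\le CB\delta^{-2}h^{-j},
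$$
and the integral in (7) is at most $CB^2(h^{1-k}+t/\delta^2)$. Thus (7) holds provided that
$$
B\le c\min\{\delta^2,\ h^{k+2},\ \delta h^2,\ \eta h^{(k-1)/2},\ \eta\delta t^{-1/2}\}.
$$
Since $\delta h^2\ge\min(\delta^2,h^4)\ge\min(\delta^2,h^{k+2})$, equation (8) shows that this minimum equals $B_0$. Taking $B=cB_0$ gives
$$
\mathcal R_\infty(\eta,\delta)\ge cB_0\int_{2h}^{4t_1}\frac{dx}x=cB_0\log(2t_1/h). \tag{14}
$$
The right-hand side is at least $cB_0\{1+\log(t/h)\}$. This is immediate if $t_1=t$. Otherwise, both logarithms are of order $\log(1/\delta)$.

It remains to obtain the term $\eta\delta$ in (9). Choose a compact interval in $S$ on which $\rho'\le-1$; such intervals exist near the endpoint. Let $\zeta_0$ be a smooth probability density supported in its interior. For small $\delta$ and a small constant $c$, the choices
$$
a=\delta,\qquad\alpha=1/2,\qquad b=c\eta\zeta_0
$$
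satisfy (7). On the support of $b$ we have $\rho(r-\delta)-\rho(r)\ge\delta$. Lemma 10 gives $\mathcal R_\infty(\eta,\delta)\ge c\eta\delta$, which completes the proof. ∎

### C.2 Proof of Corollary 6

Part (a) follows from $r_k(\delta,\delta)\asymp\delta^2\log(1/\delta)$.

For (b), put $\gamma:=(2k+4)/(2k+5)$. Checking each regime shows that
$$
r_k(\eta,\delta)\asymp\eta\delta+\min\Big[\eta\delta^{1-1/k},\ \delta^2\log\{1+(\eta\delta)^\gamma/\delta^2\}\Big].
$$
The term $\eta\delta$ is $O(n^{-1/2})$ exactly when $a+b\ge1/2$. The first entry of the minimum is $O(n^{-1/2})$ exactly when $a+b\ge1/2+b/k$. The second is $O(n^{-1/2})$ exactly when $b>1/4$ or $\gamma(a+b)\ge1/2$. Finally, $1/(2\gamma)=1/2+1/(4k+8)$. ∎

### C.3 Proof of Theorem 7

Write $p=p_1+p_2$, with $p_1\propto e^{-x^2}\sin^4x$ and $p_2\propto e^{-x^4}$. Of the stated regularity properties, only the moment bounds need checking.

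For each $i$, the functions $(p_i')^4/p_i^3$ and $(p_i'')^2/p_i$ are bounded by a polynomial times $e^{-x^2}$. The maps $(u,v)\mapsto u^4/v^3$ and $(u,v)\mapsto u^2/v$ are convex and homogeneous of degree one on $\{v>0\}$, and hence subadditive. So $(p')^4/p^3$ and $(p'')^2/p$ are integrable. The moment bounds follow from $\rho'=p''/p-\rho^2$.

For the lower bound, put $\ell:=\sqrt{\log(1/\delta)}$. Let $x_*$ be the least positive multiple of $\pi$ with $x_*^4\ge4\ell^2$, so that $x_*^2\le C\ell$. Take
$$
a_0:=\min(M,1),\qquad h=t=(\eta\delta)^{2/13}\in[\delta^{1/2},\delta^{1/3}].
$$
These scales satisfy (8) with $k=4$ and $B_0=(\eta\delta)^{12/13}$.

On $[x_*+h,x_*+2]$ we have $p_1\ge e^{-C\ell}\delta^2$, whereas $p_2,p_2',p_2''$ are all $O(\delta^3)$. The score of $p_1$ is $4\cot x-2x$. Hence, uniformly for $x\in[h,8h]$ as $\delta\to0$,
$$
\rho(x_*+x)=\frac{4+o(1)}x,\qquad \rho(x_*+a_0+x)=O(x_*)=o(1/x).
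$$
For the same $x$ and for $j\le2$, we have
$$
p(x_*+x)\ge e^{-C\ell}x^4,\qquad |p^{(j)}(x_*+x)|\le Cx^{4-j},\qquad p(x_*+a_0+x)\ge e^{-C\ell}.
$$

Thus, after translating $x_*$ to zero, (13) holds on $[h,8h]$ with $k=4$ and with $C$ replaced by $e^{C\ell}$. When $t_1=t=h$, the derivation of (14) uses (13) only on this interval. It therefore applies with $B=e^{-C\ell}B_0$ for a larger constant $C$, and gives the result. ∎

### C.4 Proof of Theorem 8

Here $\rho(x)=-\beta\operatorname{sgn}(x)|x|^{\beta-1}$. For $|a|\le M<\infty$,
$$
|\rho(x+a)-\rho(x)|\le C|a|(|x|+M)^{\beta-2}.
$$
Hence $\kappa_M\le CM^{\beta-2}$. Proposition 4(b) shows that $\kappa_\infty=\infty$.

*Upper bound.* Put $T:=\{4\log(1/\delta)\}^{1/\beta}$. Let $w$ equal $\rho$ on $[-T,T]$, and extend it continuously by constants. Its Lipschitz constant is at most $CT^{\beta-2}$, and
$$
\|\rho(\varepsilon)-w(\varepsilon)\|_2^2\le Ce^{-T^\beta/2}=C\delta^2.
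$$
By (4), $\sqrt{\omega(\delta)}\le C\delta T^{\beta-2}$. Combining this with $\sqrt{\omega(\delta)}\le\kappa_M\delta$ gives $\sqrt{\omega(\delta)}\le C\delta L^{\beta-2}$. Now apply Theorem 2(b).

*Lower bound.* Note that $L\ge1$. We apply Lemma 10 with
$$
a=L/2,\qquad \alpha=\delta^2/L^2,\qquad b(r)=c_*\eta\sqrt\alpha\,\zeta(r-a+3/2),
$$
where $c_*>0$ is a small constant. The support of $b$ lies in $[a-1/2,a+1/2]\subset[0,L]$. On this interval we have $p(r)\ge c\delta$ and $p(r-a)\ge c$.

Using $\eta\le\delta/L$, we obtain for $j\le2$
$$
\sup|g_1^{(j)}|\le Cc_*\eta/\sqrt\alpha\le Cc_*,
\qquad
\sup|g_0^{(j)}|\le Cc_*\eta\sqrt\alpha\,L^{2\beta-2}/\delta\le Cc_*\delta L^{2\beta-4}\le Cc_*.
$$
The integral in (7) is at most $Cc_*^2\eta^2(1+\alpha/\delta)\le Cc_*^2\eta^2$. So (7) holds for some $c_*$ depending only on $\beta$.

Finally, $\rho(r-a)-\rho(r)\ge2\beta(a/2)^{\beta-1}$ for all $r$. Lemma 10 yields
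$$
\mathcal R_\infty(\eta,\delta)\ge c\eta\sqrt\alpha\,L^{\beta-1}=c\eta\delta L^{\beta-2}.
$$
∎
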